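# Sharp Uniqueness Guarantees for Final-Layer Inversion Through Kernel Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

Final-layer inversion attributes a sample to a generative model by solving a lasso problem whose design is the model's last convolution. The resulting features are well defined only if the solution is unique. The existing guarantee assumes continuous weights, and its proof relies on general position, which fails for convolutions with many input channels. We replace general position by a rescaling symmetry. For independent weights with arbitrary distributions, we bound the probability that two solutions differ in at most $r$ coordinates, simultaneously for all outputs and image sizes. For continuous weights this gives almost sure uniqueness, also with circular padding, skip connections, and box constraints. We further give an explicit, arbitrarily small deformation that enforces uniqueness for a given kernel. Finally, our bound has optimal order: for random $b$-bit kernels, the smallest number of coordinates in which two solutions can differ is $\Theta(b)$.

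## 1. Introduction

The owner of a generative model may need to decide whether a given image came from it. FLIPAD (Laszkiewicz et al., 2024) does so by reconstructing the activation that entered the final layer and passing it to an anomaly detector. The reconstruction solves a lasso problem. If that problem has several solutions, the features depend on the solver and its initialization.

The main theorem of Laszkiewicz et al. (2024, Theorem 4.5) contains a reduction to the lasso, a uniqueness statement, and a sparse recovery bound. We strengthen the uniqueness statement, which is the guarantee that applies to every image, including those with no sparse preimage. It asserts almost sure uniqueness for independent continuous weights. It therefore says nothing about quantized, pruned, or fixed kernels. Its proof also has a gap, which we explain in Section 4.1.

We make the following contributions:

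- We prove a quantitative bound for arbitrary independent weights that is uniform in the image size. Its continuous case repairs the earlier statement and extends it to further architectures.
- We remove the need for randomness. Every floating-point kernel has explicit, arbitrarily small deformations for which the solution is unique at all resolutions.
- We prove a matching converse. For typical wide layers with $b$-bit weights, uniqueness fails on images whose length is of order $b$.

## 2. Problem Setup

A kernel $w=(w_{c,d,a})$ has input channels $c\in[C]$, output channels $d\in[q]$, and offsets $a\in\{0,\dots,k-1\}^2$. Its *filters* are the vectors $w_c\in\mathbb R^m$, where $m=qk^2$. We set $w_{c,d,a}=0$ for all other offsets and define

$$G(w)_{(d,y),(c,x)}=w_{c,d,y-x},\qquad x\in X,\ y\in Y .$$

Here $X\subset\mathbb Z^2$ is finite, and $Y$ is the intersection of a rectangle with a coset of $\nu\mathbb Z^2$, for a fixed stride $\nu$. Column $(c,x)$ is the filter $w_c$ placed on the *window* $x+\{0,\dots,k-1\}^2$ and restricted to $Y$. This covers zero-padded, strided, and transposed convolutions. Dilations and groups correspond to zero weights.

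The *layers of $w$* are all these matrices $G=G(w)$, together with their versions $G=[G(w),\mathrm{Id}]$ with a skip connection. A *standard layer* of size $W\times H$ has stride one, no skip connection, a $W\times H$ rectangle $Y$, and a set $X$ containing the position of every window inside $Y$. We treat *circular layers* separately. They arise by replacing $\mathbb Z^2$ with $\mathbb Z_W\times\mathbb Z_H$, where $W,H\ge k$.

For $G\in\mathbb R^{D_{\rm out}\times D_{\rm in}}$, an output $o$, a mean activation $\bar z$, and $\lambda>0$, we consider

$$\min_{z\in\mathcal B}\ \|Gz-o\|_2^2+\lambda\|z-\bar z\|_1, \tag{1}$$

where $\mathcal B$ is a nonempty product of closed intervals. FLIPAD solves the *unconstrained* problem $\mathcal B=\mathbb R^{D_{\rm in}}$. Other boxes can encode the range of an activation function such as the ReLU.

**Definition 2.1.** A *tie* is a pair of distinct solutions of the same problem (1). The *tie length* $\ell(w)$ is the smallest number of coordinates in which such a pair differs, over all layers of $w$ and all $o,\bar z,\lambda,\mathcal B$. If there is no tie, $\ell(w)=\infty$.

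Thus $\ell(w)=\infty$ means uniqueness at every resolution. For a particular layer, $\ell(w)>D_{\rm out}+1$ already implies uniqueness (Lemma A.2).

A *$b$-bit kernel* is a positive multiple of an integer kernel whose entries have absolute value at most $2^b$.

## 3. Related Work

**Uniqueness of the Lasso.** General position of the columns implies uniqueness, and it holds almost surely when the matrix has a density (Tibshirani, 2013; see also Ali & Tibshirani, 2019). Ewald & Schneider (2020) give a necessary and sufficient condition. Schneider & Tardivel (2022) extend it to polyhedral norms and show that it fails only on a Lebesgue null set of matrices. Convolutions themselves form a null set, so these genericity results do not apply to them. The closest statement to ours is that of Laszkiewicz et al. (2024).

**Sparse Recovery.** Guarantees for convolutions follow from restricted isometry (Krahmer et al., 2014), null space properties (Mendelson et al., 2018), or coherence (Papyan et al., 2017). They concern outputs with a sparse, or locally sparse, approximate preimage. We allow every output.

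**Breaking Ties.** Perturbing a linear program by distinct powers of one parameter goes back to Charnes (1952). Mulmuley et al. (1987) isolate a solution with random costs, and Gurjar et al. (2017) do so by giving nonzero cost to all short vectors of a lattice. We borrow this viewpoint. In our setting, however, the costs are fixed and only the few shared weights vary.

**Other Related Work.** Our converse encodes integers as path counts, a device familiar from counting complexity (Valiant, 1979). It also uses the standard rescaling of a Gaussian sample near the boundary of its convex hull (see Calka & Yukich, 2015).

## 4. Methodology

We first explain why general position cannot be used. We then illustrate the symmetry that replaces it and state the main result.

### 4.1. General Position Fails for Convolutions

**Example 4.1 (Too Many Filters).** General position requires that an affine subspace of dimension $j<D_{\rm out}$ contain at most $j+1$ signed columns, excluding antipodal pairs. The $C$ columns at one position lie in a subspace of dimension $m$. Hence general position fails for *every* kernel once $C\ge m+2$ and $D_{\rm out}>m$. The LSGAN of Laszkiewicz et al. (2024) has $C=64$ and $m=27$.

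The proof of their Theorem D.4 places the kernel in a proper subspace determined by the coefficients of an affine dependence. These coefficients depend on the kernel, so it does not follow that the event has probability zero. The structural fact used there is that no weight is repeated within a row. This fact alone does not give uniqueness.

**Example 4.2 (Weight Sharing Without Uniqueness).** Let $N$ be a strictly upper triangular $3\times3$ matrix with three nonzero weights, and let

$$G=\begin{pmatrix}N&N^\top\\N^\top&N\end{pmatrix}.$$

No weight is repeated within a row. Since $N+N^\top$ is invertible, some $u=(v,v)$ satisfies $G^\top u=\mathbf 1$. Since $N-N^\top$ is singular, $G$ has a nonzero null vector $(h,-h)$. By Lemma A.3, the unconstrained problem has ties.

### 4.2. Rescaling the Kernel Moves Its Null Vectors

A tie requires a null vector of minimal support whose entries sum to zero after a choice of signs.

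**Example 4.3 (Two Weights).** The equations $w_0z_y+w_1z_{y-1}=0$, $y=1,\dots,n$, with nonzero weights have the solution $(1,t,\dots,t^n)$, where $t=-w_1/w_0$. Multiplying $w_1$ by $\chi$ multiplies entry $j$ by $\chi^j$. A signed sum of the entries then becomes a nonzero polynomial in $\chi$.

For general layers we have no formula for the null vectors, but they transform in the same way.

### 4.3. Introducing the Sharp Guarantee

**Theorem 4.4.**

**(i) Arbitrary distributions.** *Let the weights be independent. Suppose that each weight $w_i$ that is not almost surely zero satisfies $\mathbb P(w_i=t\mid w_i\ne0)\le\rho$ for all $t$. Then, for every integer $r\ge1$,*

$$\mathbb P\bigl(\ell(w)\le r\bigr)\le\rho K^{r+1},\qquad K=224(C+q)k^2 .$$

*If $\rho=0$, or if the weights instead have a joint density, then almost surely no layer, circular or not, has a tie.*

**(ii) Arbitrary kernels.** *For a real kernel $w$ and $\tau\in\mathbb R$, put*

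$$w^\tau_{c,d,a}=w_{c,d,a}\exp\bigl(\tau(a_1+\sqrt2\,a_2-\sqrt3\,c+\sqrt5\,d)\bigr).$$

*Then $\ell(w^\tau)=\infty$ for all but countably many $\tau$. If $w$ has algebraic entries, this holds for every algebraic $\tau\neq0$.*

**(iii) Optimality.** *Let $k\ge3$, $\nu=1$, and $L=c_0m^2(b+\log m)$, where $c_0$ is a suitable absolute constant.*

- *(a) If $C\ge m$, there is a nonzero polynomial $\Pi$, independent of $b$, such that every $b$-bit kernel with $\Pi(w)\ne0$ has $\ell(w)\le L$.*
- *(b) For fixed $q$ and $k$, there are open sets $U_C$ of kernels, independent of $b$, whose standard Gaussian measure tends to $1$ as $C\to\infty$ and which have the following property. Take any $b$-bit $w\in U_C$, any standard layer with $W\ge L$ and $H\ge49k$, and any $\bar z,\lambda$. For a nonempty open set of outputs, the unconstrained problem has two distinct solutions that differ in at most $L$ coordinates.*

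The earlier uniqueness statement is contained in the case $\rho=0$ of (i). That case also allows random pruning. Part (ii) shows that one continuous parameter suffices, whatever procedure produced the kernel. Part (iii) shows that the exponential dependence on $r$ in (i) is necessary, even for the problem that FLIPAD solves.

*Proof sketch.* Appendix A relates ties to signed sums of null vectors. Rescaling the kernel multiplies the coordinates of a null vector by distinct characters, which are linearly independent. This yields (i) and (ii) in Appendix B. For (iii), we make the optimality conditions simulate a weighted Pascal rule. Choosing two path counts to match a rational ratio of the weights makes one condition redundant (Appendix C). Appendix D verifies the remaining optimality inequalities for wide Gaussian layers. ∎

**Corollary 4.5.** *Fix $k\ge3$, $\nu=1$, $q$, and $C\ge m$. Round independent standard Gaussian weights to the nearest multiples of $2^{-b}$. There are $c_1,c_2>0$, depending only on $C,q,k$, such that*

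$$\mathbb P\bigl(c_1b\le\ell(w)\le c_2b\bigr)\to1\qquad(b\to\infty).$$

*Given $\delta>0$, let $C$ be large enough. For all large $b$, with probability at least $1-\delta$, the unconstrained problem for a standard layer with $H\ge49k$ has no tie if $D_{\rm out}+1<c_1b$, and has a tie if $W\ge c_2b$.*

*Proof.* We may take $\rho=2^{-b}$. With $r=\lfloor b/(2\log_2K)\rfloor$, the bound in (i) is at most $K2^{-b/2}$. With probability tending to one, the rounded kernel is a $2b$-bit kernel. Moreover, a point of an open set stays in that set under sufficiently fine rounding. Apply this to $\{\Pi\ne0\}$ and $U_C$, and use (iii). ∎

## 5. Conclusion

Final-layer inversion has a unique solution for generic kernels because of a symmetry of convolutions. At finite precision, the shortest tie has length proportional to the number of bits. For wide layers and images of fixed height at least $49k$, uniqueness for all outputs therefore takes $\Theta(D_{\rm out})$ bits per weight.

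For $W\times W$ images, our results place this precision only between order $W$ and order $W^2$. The constants are too large to decide the question for 32-bit weights at common resolutions. We do not treat reflection or replication padding, and we do not improve the sparse recovery bound of Laszkiewicz et al. (2024).

## A. Background on Ties and Circuits

In this section $G$ is any real matrix, with columns $G_j$ and column submatrices $G_T$. Both lemmas are variants of known lasso arguments (Tibshirani, 2013; Ewald & Schneider, 2020).

**Definition A.1.** A *circuit* is a nonzero null vector $g$ with inclusion-minimal support $T$. It is *balanced* if $\sum_{j\in T}s_jg_j=0$ for some $s\in\{\pm1\}^T$.

By minimality, $G_T$ has a one-dimensional null space. In particular, $|T|\le D_{\rm out}+1$.

**Lemma A.2.** *If $z\ne z'$ solve (1), there is a balanced circuit $g$ supported within the support of $z-z'$. Moreover, two solutions differ by a nonzero multiple of $g$.*

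*Proof.* The objective is constant on the segment from $z$ to $z'$, so each of its convex summands is affine there. Hence $G(z-z')=0$. Also, at the midpoint $z^*$, every coordinate with $z_j\ne z_j'$ is interior to its interval and differs from $\bar z_j$.

Choose a circuit $g$ supported on these coordinates. For small $\varepsilon$ of either sign, $z^*+\varepsilon g$ is feasible, and the objective changes by $\lambda\varepsilon\sum_j\operatorname{sign}(z_j^*-\bar z_j)g_j$. Optimality forces this sum to vanish. ∎

**Lemma A.3.** *Suppose the columns in $T$ are linearly dependent and $G_T^\top u=\mathbf 1$.*

1. *For $\mathcal B=[0,1]^{D_{\rm in}}$ and $\bar z=\frac12\mathbf 1$, some output has a tie whose difference is supported in $T$.*
2. *If also $\|G^\top u\|_\infty\le1$, then for all $\bar z,\lambda$ the unconstrained problem has such a tie for a nonempty open set of outputs.*

*Proof.* Let $g\neq0$ be a null vector supported in $T$. A point $z$ is optimal exactly when $2G^\top(o-Gz)/\lambda$ is a subgradient at $z$ of $\|\cdot-\bar z\|_1$ restricted to $\mathcal B$.

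For the first claim, put $z_j=3/4$ on $T$. Off $T$, put $z_j=1$ if $G_j^\top u>1$, put $z_j=0$ if $G_j^\top u<-1$, and put $z_j=1/2$ otherwise. For $o=Gz+\lambda u/2$, all $z+\varepsilon g$ with small $\varepsilon$ are optimal.

For the second claim, choose $u$ among the vectors satisfying both hypotheses so that $E=\{j:|G_j^\top u|=1\}$ is maximal. The columns in $E$ span the range of $G$. Otherwise, moving $u$ along a nonzero vector of the range orthogonal to them would enlarge $E$. Consider

$$o=G(\bar z+h)+\lambda u/2+v,$$

where $G^\top v=0$, and $h$ has support $E$ with $\operatorname{sign}h_j=G_j^\top u$ there. These outputs form an open set. For each of them, all $\bar z+h+\varepsilon g$ with small $\varepsilon$ are optimal. ∎

## B. Uniqueness of the Solution of (1)

### B.1. A Symmetry of Convolutional Layers

Let $\Gamma$ be $\mathbb Z^2$ or $\mathbb Z_W\times\mathbb Z_H$. Let $\Omega$ be the group of triples $\omega=(\alpha,\gamma,\chi)$, where $\alpha\in(\mathbb C^*)^q$, $\gamma\in(\mathbb C^*)^C$, and $\chi:\Gamma\to\mathbb C^*$ is a homomorphism. It acts on complex kernels by

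$$(\omega w)_{c,d,a}=\alpha_d\,\chi(a)\,\gamma_c^{-1}\,w_{c,d,a},$$

and it preserves the set of zero weights.

Assign the character $\psi_j(\omega)=\gamma_c\chi(x)$ to the column $j=(c,x)$, and $\psi_j(\omega)=\alpha_d\chi(y)$ to the skip column $j=(d,y)$. Distinct columns have distinct characters, because homomorphisms to $\mathbb C^*$ separate the points of $\Gamma$. Writing $G(w)$ for the whole layer, including any skip columns, we have

$$G(\omega w)=\operatorname{diag}\bigl(\alpha_d\chi(y)\bigr)\,G(w)\,\operatorname{diag}\bigl(\psi_j(\omega)\bigr)^{-1}. \tag{2}$$

For a column set $T$ and $s\in\{\pm1\}^T$, let $M_{T,s}(w)$ be $G_T(w)$ with the row $s^\top$ appended.

**Proposition B.1.** *If $T$ is the support of a circuit $g$ of $G(w)$, then for every $s$ there is an $\omega\in\Omega$ such that $M_{T,s}(\omega w)$ has rank $|T|$.*

*Proof.* By (2), the complex null space of $G_T(\omega w)$ is spanned by $(\psi_j(\omega)g_j)_{j\in T}$. Distinct homomorphisms from a group to $\mathbb C^*$ are linearly independent (Lang, 2002, Chapter VI, Theorem 4.1). Thus $\sum_js_jg_j\psi_j(\omega)\ne0$ for some $\omega$. ∎

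### B.2. Proof of Theorem 4.4(i)

We use the Schwartz–Zippel bound in the following form: a nonzero polynomial of degree at most $j$, in independent variables with atoms at most $\rho$, vanishes with probability at most $j\rho$. It follows by the usual induction on the number of variables (Schwartz, 1980).

Condition on the set of nonzero weights. These remain independent and have atoms at most $\rho$. Regard them as variables. For each matrix $M_{T,s}$, fix a $|T|\times|T|$ minor that is a nonzero polynomial, if one exists. Its degree is at most $|T|$.

Suppose that $G(w)$ has a circuit with support $T$, balanced by $s$. Proposition B.1 shows that a minor was chosen. This minor vanishes at $w$, since the circuit is a null vector of $M_{T,s}(w)$. There are countably many matrices $M_{T,s}$, including those of circular layers. Together with Lemma A.2, this proves the assertions for $\rho=0$ and for joint densities.

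For the quantitative bound, we count the relevant matrices with $|T|=j$. Treat the skip column $(d,y)$ as channel $C+d$ at position $y$. Join two elements of $[C+q]\times\mathbb Z^2$ if their windows meet. This graph has degree at most $4(C+q)k^2$. The support of a circuit is connected, since otherwise its restriction to one component would be a smaller null vector.

Encode a connected set by a rooted plane spanning tree, which has one of at most $4^{j-1}$ shapes. Up to translation, this leaves at most

$$(C+q)\bigl(16(C+q)k^2\bigr)^{j-1}$$

sets $T$. The windows of $T$ lie in a square of side $jk$, and the rows of $G_T$ outside it vanish. If $Y$ misses the square, the circuit is a single zero column and is not balanced. Otherwise, the part of $Y$ in the square is determined by two corner points, giving at most $(jk)^4$ possibilities.

There are $2^j$ choices of signs. By Lemma A.2 and $j^5\le7^j$,

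$$\mathbb P(\ell(w)\le r)\le\rho\sum_{j=1}^r j\,2^j(jk)^4(C+q)\bigl(16(C+q)k^2\bigr)^{j-1}\le\frac{\rho k^2}{16}\sum_{j=1}^rK^j\le\rho K^{r+1}.\qquad∎$$

### B.3. Proof of Theorem 4.4(ii)

We have $w^\tau=\omega w$ for $\alpha_d=e^{\tau\sqrt5d}$, $\gamma_c=e^{\tau\sqrt3c}$, and $\chi(x)=e^{\tau(x_1+\sqrt2x_2)}$. Then $\psi_j(\omega)=e^{\tau\mu_j}$, where the $\mu_j$ are real algebraic numbers. They are distinct, since $1,\sqrt2,\sqrt3,\sqrt5$ are linearly independent over $\mathbb Q$.

By (2), the circuits of $G(w^\tau)$ are the vectors $(e^{\tau\mu_j}g_j)_j$, where $g$ is a circuit of $G(w)$. A tie therefore requires

$$\sum_js_jg_je^{\tau\mu_j}=0$$

for one of countably many choices of layer, signs, and circuit up to scale. Each left side is a nonzero analytic function of $\tau$ and has countably many zeros.

If $w$ is algebraic, we can scale $g$ to be algebraic. The Lindemann–Weierstrass theorem states that exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers (Baker, 1975, Theorem 1.4). Hence no algebraic $\tau\ne0$ is a zero. ∎

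## C. Constructing Ties for $b$-Bit Kernels

We construct $T$ and $u$ as in Lemma A.3 for a standard layer. Extend the image $u$ by zero. Each entry of $G^\top u$ is then the inner product of a filter with a *patch*, the restriction of $u$ to a window.

### C.1. Simulating Pascal's Rule

Put $\kappa=k-1\ge2$. A *site* is a pair $x=(i,l)\in\mathbb Z^2$ with $i\equiv l\pmod 2$. It lies in row $i$, and its *parents* are $x^\pm=(i-1,l\pm1)$. It has a *value window* at position $\kappa(2i,l)$ and a *rule window* at position $\kappa(2i-1,l)$.

Windows at $\kappa a$ and $\kappa a'$ meet exactly when $\|a-a'\|_\infty\le1$. Hence value windows are pairwise disjoint, and so are rule windows. The only overlaps, in local coordinates, are the following.

| Pixel in the rule window of $x$ | Same pixel in a value window |
|---|---|
| $(\kappa,a)$, $0\le a\le\kappa$ | $(0,a)$ for the site $x$ |
| $(0,0)$ | $(\kappa,\kappa)$ for the site $x^-$ |
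| $(0,\kappa)$ | $(\kappa,0)$ for the site $x^+$ |

We call the coordinates of $\mathbb R^m$ at the pixels in the left column *shared*. The other $m'=m-q(k+2)$ coordinates are *private*. We write $\delta_{ab}$ for the unit vector at pixel $(a,b)$ in channel $1$.

A *type* is a linearly independent set of filters. A patch *has this type* if its inner product with each of these filters is $1$.

**Definition C.1.** A *kit* consists of the following types.

1. One or more *pin types*, each with $m$ filters. Exactly one patch has a given pin type.
2. A *live type* with $m-1$ filters. Its patches form a line, which we parameterize as $p_0+te$.
3. A *rule type* with $m'+1$ filters whose restrictions to the private coordinates have rank $m'$. Up to scale, a unique nonzero combination $\zeta$ of them vanishes on the private coordinates.

We also require that the following three numbers be nonzero:

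$$N_0=\sum_{d,a}\zeta_{d,(\kappa,a)}e_{d,(0,a)},\qquad N_-=\sum_d\zeta_{d,(0,0)}e_{d,(\kappa,\kappa)},\qquad N_+=\sum_d\zeta_{d,(0,\kappa)}e_{d,(\kappa,0)}.$$

Prescribed shared coordinates extend to a patch $p$ of the rule type exactly when they satisfy one equation $\langle\zeta,p\rangle=\text{const}$. The extension is then unique.

Suppose that each value window holds either a live patch with parameter $t_x$ or a pin. In the latter case we call $x$ *pinned* and put $t_x=0$. The rule window of $x$ can be completed to the rule type exactly when

$$t_x=\theta_-t_{x^-}+\theta_+t_{x^+}+\beta_x,\qquad\theta_\pm=-N_\pm/N_0, \tag{3}$$

where $\beta_x$ depends only on the types at $x,x^-,x^+$.

### C.2. Encoding Integers by Paths

Let $A\ge1$ have binary digits $a_0,\dots,a_{n-1}$, most significant first, with leading zeros allowed. Put $I=3+4n$. The set $\Lambda(A)$ consists of $(0,0),(1,1),(2,2),(I,7)$ and, for each $0\le j<n$ and $i=3+4j$, the following sites.

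| Row | Values of $l$ |
|---|---|
| $i$ | $3,7$ |
| $i+1$ | $2,6$, and also $4$ if $a_j=1$ |
| $i+2$ | $1,5,7$ |
| $i+3$ | $2,6$ |

**Lemma C.2.** *Let $P_x$ count the paths from $(0,0)$ to $x$ in $\Lambda(A)$ that step from parent to child. Then $P_{(I,7)}=A$, and $P_x\le A$ for all $x$.*

*Proof.* Every site with $l\le4$ has count $1$, and $(3,7)$ has count $0$. Suppose that $(i,7)$ has count $y$. Then $(i+1,6)$ and $(i+2,7)$ have count $y$, while $(i+2,5)$ has count $y+a_j$. Thus $(i+3,6)$ and $(i+4,7)$ have count $2y+a_j$. This is Horner's scheme for $A$. ∎

### C.3. Making One Equation Redundant

**Proposition C.3.** *Suppose a $b$-bit kernel contains a kit. Then every standard layer with $W\ge L$ and $H\ge49k$ has a dependent column set $T$ with $|T|\le L$, and a vector $u$ with $G_T^\top u=\mathbf 1$.*

*Proof.* By Cramer's rule, we can scale $e$ and $\zeta$ to have integer entries of absolute value at most $(m2^b)^m$. Then

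$$A=N_+^8,\qquad B=N_-^8$$

are positive integers, and we write both with $n=O(m(b+\log m))$ digits. Let $\Lambda$ be the union of $\Lambda(A)$ and the reflection of $\Lambda(B)$ in the line $l=0$.

Declare the sites of $\Lambda+(0,16\mathbb Z)$ live. No parent and child lie in different translates, because no live site has $l\equiv8\pmod{16}$. Give all other sites pin types, in any way that is $16$-periodic in $l$. Solving (3) row by row at the live sites yields a $16$-periodic array $t^0$.

We now also enforce (3) at the two pinned sites $y=(I+1,8)$ and $y'=(I+1,-8)$. By periodicity, the right side of (3), evaluated at $t^0$, takes the same value $\Delta$ at both. Define

$$f_x=P_x\,\theta_-^{(i+l)/2}\theta_+^{(i-l)/2}\quad\text{for }x=(i,l)\in\Lambda,$$

where $P_x$ counts paths in $\Lambda$, and put $f_x=0$ elsewhere. Then $f_x=\theta_-f_{x^-}+\theta_+f_{x^+}$ at every live site except the origin. Adding $f$ to $t^0$ changes the right sides at $y$ and $y'$ by

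$$F=A\,\theta_-^{(I+9)/2}\theta_+^{(I-7)/2}\qquad\text{and}\qquad F'=B\,\theta_-^{(I-7)/2}\theta_+^{(I+9)/2}.$$

Our choice of $A$ and $B$ gives $F=F'\ne0$. Therefore

$$t=t^0-(\Delta/F)f \tag{4}$$

satisfies (3) at $y$, at $y'$, and at every live site except the origin.

Keep the three translates $\Lambda_3=\Lambda+(0,\{-16,0,16\})$, and set

$$\mathcal R=\bigl(\Lambda_3\setminus\{(0,0)\}\bigr)\cup\{y,y'\}.$$

The *used windows* are the rule windows of $\mathcal R$ and the value windows of the sites in $\mathcal R$ and of their parents. The live sites involved are exactly those of $\Lambda_3$. Fill the used value windows according to their types and (4), complete the used rule windows, and set $u=0$ elsewhere. Let $T$ contain, at each used window, the columns of its type. Then $G_T^\top u=\mathbf 1$.

If $V$ value windows are used, these columns are supported on $mV+m'|\mathcal R|$ coordinates. Their number is

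$$mV-|\Lambda_3|+(m'+1)|\mathcal R|=mV+m'|\mathcal R|+1,$$

so they are dependent. Finally, $|T|=O(mn)$, and the used windows fit in a rectangle with sides $O(kn)$ and $49k$. For a suitable $c_0$, we have $|T|\le L$ and can translate the construction into the image. ∎

*Proof of Theorem 4.4(iii)(a).* Use the first $m$, $m-1$, and $m'+1$ filters as the pin, live, and rule types. Define $e$ and $\zeta$ by cofactor formulas and put $\Pi=\det(w_1,\dots,w_m)N_0N_-N_+$. If $\Pi(w)\ne0$, these types form a kit, and Proposition C.3 and Lemma A.3(1) apply.

To see that $\Pi\not\equiv0$, take $e=\delta_{00}+\delta_{\kappa0}+\delta_{\kappa\kappa}$ and $\zeta=\delta_{\kappa0}-\delta_{00}+\delta_{0\kappa}$. The private unit vectors and $\zeta$ are independent and orthogonal to $e$. Extend them to a basis of $e^\perp$ and append $e$. For these filters, $(N_0,N_-,N_+)$ is a nonzero multiple of $(1,-1,1)$. ∎

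## D. Extending the Construction to the Unconstrained Problem

It remains to achieve $\|G^\top u\|_\infty\le1$. We first design a finite template that keeps all patches bounded, independently of $b$. We then find this template among many Gaussian filters.

### D.1. A Stable Template

Let $\circ$ and $\star$ denote the coordinates at the pixels $(1,1)$ and $(1,0)$ in channel $1$. Neither pixel occurs in the overlap table. For $0\le j\le J=51^2+1$, define affine spaces $E_j=j\delta_\star+j^2\delta_\circ+E_j'$ as follows.

- The live space is $E_0'=\mathbb R(\delta_{00}+\delta_{\kappa0}+\delta_{\kappa\kappa})$.
- The rule space $E_1'$ consists of all $v$ that vanish on the private coordinates and satisfy $v_{\kappa0}=2v_{00}+2v_{0\kappa}$ in channel $1$.
- The remaining spaces are the points $\alpha\delta_{\kappa\kappa}+\alpha'\delta_{\kappa0}$ with integers $|\alpha|,|\alpha'|\le25$. Such a pin at $(i,l)$ *shows* $\alpha$ to its child $(i+1,l+1)$ and $\alpha'$ to its child $(i+1,l-1)$.

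Let $\mathcal Q=[-2J^2,2J^2]^m$ and $h_j(v)=2jv_\star-j^2-v_\circ$. The space $E_j$ is cut out by $h_j=0$ and by affine equations $a_{j,i}=0$ that do not involve $v_\circ$ and have independent linear parts. Scale these so that $|a_{j,i}|\le1/4$ on $\mathcal Q$.

The *template functions* of type $j$ are $h_j$ and all $h_j+a_{j,i}$. They have independent linear parts and common zero set $E_j$. If $v\in\mathcal Q$ and $(v_\star,v_\circ)=(j',j'^2)$ for an integer $j'\ne j$, each of them is at most

$$-(j-j')^2+1/4\le-3/4. \tag{5}$$

List all template functions as $\varphi_1,\dots,\varphi_{C_0}$. Put $p=\delta_{00}+\delta_{0\kappa}+\delta_{\kappa0}+\delta_{\kappa\kappa}$.

**Lemma D.1.** *There is an $\varepsilon=\varepsilon(q,k)>0$ with the following property. Let $\Phi$ be an affine bijection of $\mathbb R^m$ such that, for some scalars $\mu,\mu'$, we have $\Phi(v)_a=\mu p_a+\mu'v_a$ at all coordinates $a\neq\circ$. Suppose that, for some $R>0$ and all $c\le C_0$, the coefficients of*

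$$v\mapsto R^2\bigl(\langle w_c,\Phi(v)\rangle-1\bigr)$$

*are within $\varepsilon$ of those of $\varphi_c$. Then these filters form a kit. For a $b$-bit kernel, the pins in Proposition C.3 can be chosen so that every used patch lies in $\Phi(\mathcal Q)$ and has inner product at most $1$ with $w_1,\dots,w_{C_0}$.*

*Proof.* The linear part of $\Phi$ preserves the subspace of private coordinates and multiplies all coordinates in the overlap table by $\mu'\neq0$. An overlapping pixel is a corner of both windows or of neither. Hence the conditions for a kit, the numbers $\theta_\pm$, and agreement on overlaps can all be read in the coordinates $v$.

Parameterize the live line by $t=v_{00}$. The exact template satisfies the conditions for a kit. It has $\theta_\pm=2$, and $\beta_x$ is twice the sum of the integers shown to $x$. The conditions are open, and the data depend continuously on the coefficients. For small $\varepsilon$, we thus have a kit whose $\theta_\pm$ and $\beta_x$ are within $10^{-3}$ of these values.

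We choose the pins row by row while computing $t^0$. If a live site has exactly one live parent, with value $t$, its pinned parent shows it the integer nearest to $-t$, rounding halves up. All other shown integers are $0$. This choice is periodic.

We claim inductively that $|t^0|\le25$, so the required pins exist. A site with at most one live parent satisfies $|t^0_x|\le1+0.026<2$. In the notation of Section C.2, only $(i+2,\pm5)$ and $(i+3,\pm6)$, and their translates, can have two live parents. The former have two parents bounded by $2$ and are bounded by $9$. The latter have parents bounded by $9$ and $2$ and are bounded by $25$. This proves the claim. The parents of $y$ have one live parent each, so $|\Delta|\le9$.

For $x=(i,l)\in\Lambda$ with $l\ge0$, we have $P_x\le A$, $(i+l)/2\le(I+9)/2$, and $(i-l)/2\le(I-7)/2+4$. Since $1\le\theta_\pm\le3$, it follows that $0\le f_x\le81F$. For $l\le0$, use $F'=F$ in the same way. By (4),

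$$|t_x|\le25+9\cdot81<800,$$

independently of $b$.

Consequently, for small $\varepsilon$, every used patch has coordinates $v\in\mathcal Q$. For a patch of type $j$, the pair $(v_\star,v_\circ)$ tends to $(j,j^2)$ uniformly as $\varepsilon\to0$. This includes rule windows, whose private coordinates are affine functions of their bounded shared coordinates. The perturbed functions of type $j$ vanish at $v$, and those of all other types are negative by (5). ∎

### D.2. Finding the Template in a Wide Layer

*Proof of Theorem 4.4(iii)(b).* Unless stated otherwise, constants depend only on $q$ and $k$. We take $C$ large and put $U_C=\emptyset$ for smaller $C$.

**Rescaling.** Define $R$ by $C=\sqrt{2\pi}\,R\exp(R^2/2)$. For $\phi\in[1/2,2/3]$, put $p_\phi=p+\phi\delta_\circ$ and $\hat p=p_\phi/\|p_\phi\|_2$. Let $\xi(v)$ be the vector in $\hat p^\perp$ that agrees with $v$ off the coordinate $\circ$, and set

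$$\Phi(v)=\frac{\hat p}{R}+\frac{\xi(v)}{R^2}-\frac{v_\circ}{R^3\hat p_\circ}\,\delta_\circ .$$

This map has the form required in Lemma D.1, and $\|R\Phi(v)\|_2=1+O(R^{-2})$ on $\mathcal Q$. For a filter $w_c=(R+\eta/R)\hat p+g$, with $g\perp\hat p$ and $(\eta,g)$ bounded,

$$R^2\bigl(\langle w_c,\Phi(v)\rangle-1\bigr)=\eta+\langle g,\xi(v)\rangle-\bigl(1+O(R^{-1})\bigr)v_\circ .$$

Each $\varphi_c$ equals $\eta_c+\langle g_c,\xi(v)\rangle-v_\circ$ for a unique pair $(\eta_c,g_c)$ with $g_c\perp\hat p$, bounded uniformly in $\phi$. Let $O_c(\phi)$ be the open set of filters whose $(\eta,g)$ lies within a small constant distance of this pair. These sets are disjoint, and one filter from each satisfies the hypothesis of Lemma D.1.

Let $Z(\phi)$ be the closed set of filters whose inner product with some point of $\Phi(\mathcal Q)$ has absolute value at least $1$. Every template function is positive somewhere on $\mathcal Q$, so we may assume that $O_c(\phi)\subset Z(\phi)$.

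Define $U_C$ as the set of kernels such that all filters have norm less than $1.01R$ and, for some $\phi$,

$$\text{each }O_c(\phi)\text{ contains one filter, and the other }C-C_0\text{ filters lie outside }Z(\phi). \tag{6}$$

This set is open.

**Verifying the inequalities.** Let $w\in U_C$ be a $b$-bit kernel, and construct $u$ by Proposition C.3 and Lemma D.1. On a used window, the template filters have inner products in $[1-O(R^{-2}),1]$. The other filters have inner products in $(-1,1)$ by (6).

For the remaining windows, note that $u=u^0/(R\|p_\phi\|_2)+O(R^{-2})$ entrywise. Here $u^0$ equals $p_\phi$ on every used window and vanishes elsewhere. We measure positions before the final translation into the image.

An unused window at a position in $\kappa\mathbb Z^2$ contains at most four entries $1$ of $u^0$ and no entry $\phi$. A window at any other position contains at most two entries $1$ and four entries $\phi$. In both cases, the patch of $u^0$ has norm at most $2$. Since $\|p_\phi\|_2^2\ge17/4$, the inner product of any filter with the patch of $u$ is at most

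$$1.01\cdot4/\sqrt{17}+O(R^{-1})<1$$

in absolute value. Hence $\|G^\top u\|_\infty\le1$, and Lemma A.3(2) gives the asserted ties.

**Bounding the probability.** For a standard Gaussian filter, $g$ is standard Gaussian on $\hat p^\perp$. Independently, $\eta$ has density $C^{-1}\exp(-\eta-\eta^2/(2R^2))$. So each $O_c(\phi)$ has probability at least $a/C$, for a constant $a>0$.

Testing the vertices of $\mathcal Q$ shows that $Z(\phi)$ is a union of $2^{m+1}$ half-spaces, each at distance at least $R-O(R^{-1})$ from the origin. By the Gaussian tail bound, it has probability at most $a'/C$, for a constant $a'$.

For fixed $\sigma>0$, a filter has norm at least $(1+\sigma)R$ with probability $o(1/C)$. Thus the norm condition in the definition of $U_C$ holds with probability tending to one.

Now fix distinct $\phi_1,\dots,\phi_S\in[1/2,2/3]$. Their directions $\hat p$ are pairwise nonparallel. For large $C$, a filter in two of the sets $Z(\phi_i)$ therefore has norm at least $(1+\sigma)R$, where $\sigma>0$ depends on the $\phi_i$. So these overlaps have probability $o(1/C)$ and can be discarded.

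Along any subsequence, pass to a further one on which the expected numbers of filters in all sets $O_c(\phi_i)$ and $Z(\phi_i)\setminus\bigcup_cO_c(\phi_i)$ converge. By the Poisson limit theorem for multinomial counts, these numbers converge to independent Poisson variables. In the limit, the $S$ events (6) are independent, and each has probability at least $a^{C_0}\exp(-a')$. Therefore

$$\liminf_{C\to\infty}\mathbb P(w\in U_C)\ge1-\bigl(1-a^{C_0}\exp(-a')\bigr)^S .$$

Letting $S\to\infty$ completes the proof. ∎
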